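\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title[Hungarian Representation for Poverty Indices]{A Hungarian Representation Theorem for Poverty Indices of Interacting Households}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $n$ households whose log-incomes diffuse with a drift and a volatility that depend on their level, on their rank and on the current value of a poverty index. Under smoothness and Pareto tail conditions, we couple the time-dependent empirical process of the incomes with a Gaussian field. The error is $O(\log n/\sqrt n)$, uniformly in time and space, with exponential tails. This is the Koml\'os--Major--Tusn\'ady rate for a single independent sample, and it cannot be improved at any date. The general poverty index has a Gaussian representation with the same error, simultaneously over dates, poverty lines and indices. The model contains the rank-based diffusions, whose fluctuations were known to converge in a weak topology and without a rate.
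\end{abstract}

\maketitle

Most of the poverty indices proposed since Sen \cite{sen} (see the survey \cite{zheng}) are instances of one statistic, the General Poverty Index (GPI). Its asymptotic theory at a fixed date was built on the Hungarian construction of Koml\'os, Major and Tusn\'ady \cite{kmt}, which places the empirical process of an independent sample within $O(\log n/\sqrt n)$ of a Brownian bridge. For longitudinal data, Lo and Sall \cite{ls} replaced this tool by a representation in terms of empirical processes, uniform in the date and in the index. Their theorem has three limits. The remainder is $o_P(1)$, with no rate. The population ranks must have mean square increments $O(|t-s|^{1+r})$ for some $r>0$, which rules out diffusions. Finally, the households must be independent.

The last restriction is serious, because poverty is monitored in order to act on it. When aid is allocated by rank within a community, or when its budget follows the measured index, each income affects all the others. We show that the Hungarian theorem survives this interaction, over a whole time interval and with no loss in the rate.

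For independent paths, uniform central limit theorems are due to Kuelbs, Kurtz and Zinn \cite{kkz}. Kevei and Mason \cite{km} obtained couplings for independent fractional Brownian motions, with error $n^{-1/32}$ up to logarithms in the Brownian case. For interacting individuals with finitely many states, the Hungarian rate is due to Kurtz \cite{kurtz}. Diffusions interacting through their ranks are standard models of capital distribution \cite{bfk}. Their law of large numbers and large deviations are treated in \cite{bt,jr,dsvz}.

The result closest to ours is that of Kolli and Shkolnikov \cite{ks}. For coefficients depending on the rank alone, they identified the Gaussian limit of the empirical process and proved convergence in spaces of measures, without a rate. For other mean-field systems, recent quantitative results concern one smooth test function \cite{bs} or weighted Hilbert norms \cite{kin}. For rank-dependent volatility we know of no earlier Gaussian approximation in the supremum norm. That is the norm needed here, since the headcount ratio is a point value of the empirical distribution function.

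\medskip

We now fix the notation. The households have incomes $Y_i(t)=e^{X_i(t)}$, for $1\le i\le n$ and $0\le t\le T$, with order statistics $Y_{1,n}(t)\le\dots\le Y_{n,n}(t)$. Put
\[
G_n(t,x)=\frac1n\sum_{i=1}^n 1_{(X_i(t)\le x)} .
\]
For a poverty line $Z>0$, the number of poor households is $Q_n=nG_n(t,\log Z)$, and the GPI is
\begin{equation}\label{gpi}
J_n(\phi)=\frac1n\sum_{j=1}^{Q_n}w_n(Q_n,j)\,d\left(\frac{Z-Y_{j,n}(t)}{Z}\right),\qquad \phi=(t,Z,d,w).
\end{equation}
Here $d$ measures deprivation, and $w_n$ collects the rank weights and normalizing factors of \cite{ls}. The incomes evolve according to
\begin{equation}\label{sde}
dX_i=b\big(t,X_i,G_n(t,X_i),h_n(t)\big)\,dt+\sigma\big(t,X_i,G_n(t,X_i),h_n(t)\big)\,dB_i .
\end{equation}
The $B_i$ are independent Brownian motions. The signal $h_n$ is progressively measurable, the main example being the current value of an index \eqref{gpi}. We work with an arbitrary weak solution of \eqref{sde}. Under (HP1) below, one exists whenever $h_n(t)$ is a Borel function of $t$ and the current incomes \cite[Section 2.6]{krylov}. Throughout, $\|\cdot\|$ is the supremum norm over all free variables.

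\section{Fundamental Theorems}

Put $a=\sigma^2/2$. We use the following hypotheses, in which $K$ is a constant.

\begin{itemize}
\item[(HP1)] The functions $b(t,x,u,h)$ and $\sigma(t,x,u,h)$ and their derivatives up to order four are bounded and continuous on $[0,T]\times\R^3$, and $\inf\sigma>0$.

\item[(HP2)] The $X_i(0)$ are independent, with distribution function $G_0$ and density $\rho>0$. The function $\log\rho$ is $K$-Lipschitz, and $G_0(1-G_0)\le K\rho$.

\item[(HP3)] There are a H\"older continuous function $h$ on $[0,T]$ and distribution functions $G(t,\cdot)$ such that $G(0,\cdot)=G_0$ and
\begin{equation}\label{pde}
\partial_tG=\partial_x\big(a(t,x,G,h(t))\,\partial_xG\big)-b(t,x,G,h(t))\,\partial_xG .
\end{equation}
The derivatives $\partial_tG$, $\partial_xG$ and $\partial_x^2G$ are bounded and H\"older continuous on $[0,T]\times\R$.

\item[(HP4)] There are signed measures $\pi_t$, measurable in $t$ and of total variation at most $K$, such that, with $v=G_n-G$ and $\pi_t(v)=\int v(t,y)\,\pi_t(dy)$,
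\[
|h_n(t)-h(t)-\pi_t(v)|\le K\big(\|v(t,\cdot)\|^2+n^{-1}\big),\qquad 0\le t\le T .
\]
\end{itemize}

We next describe the limit. Write $p=\partial_xG$ and $\bar f(t,x)=f(t,x,G(t,x),h(t))$, and put
\[
c_2=a,\qquad c_1=\partial_xa+b,\qquad c_0=\partial_xb,\qquad
\psi=\partial_x\big(\overline{\partial_ha}\;p\big)-\overline{\partial_hb}\;p .
\]
Let $\Gamma(s,y;t,x)$ be the fundamental solution of $\partial_s+\sum_{k=0}^2\bar c_k\partial_y^k$. Let $\beta$ be a Brownian bridge and $W$ an independent space-time white noise. The centered Gaussian field $\GG$ is the solution of
\begin{equation}\label{spde}
\begin{split}
\GG(t,x)={}&\int\Gamma(0,y;t,x)\,\beta(G_0(y))\,dy\\
&+\int_0^t\!\!\int\Gamma(s,y;t,x)\,(\bar\sigma\sqrt p)(s,y)\,W(ds,dy)\\
&+\int_0^t\pi_s(\GG)\int\Gamma(s,y;t,x)\,\psi(s,y)\,dy\,ds .
\end{split}
\end{equation}
When $b$ and $\sigma$ depend on the rank alone, this is the limit found in \cite{ks}. Finally put $\alpha_n=\sqrt n\,(G_n-G)$.

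\begin{theorem}\label{t1}
Suppose that (HP1)--(HP4) hold. There is a constant $C$ with the following property. For every $n\ge2$, an extension of the probability space of \eqref{sde} carries a copy of $\GG$ such that, for all $z\ge0$,
\[
\PP\Big(\sup_{0\le t\le T}\ \sup_{x\in\R}|\alpha_n(t,x)-\GG(t,x)|>C\,\frac{\log n+z}{\sqrt n}\Big)\le e^{-z}.
\]
\end{theorem}

The rate is optimal, even at one date and on a short range of incomes.

\begin{theorem}\label{t2}
Under the same hypotheses, fix $t\in[0,T]$ and an interval $I$ of positive length. There is $c>0$ such that, for every sequence of couplings of $\alpha_n$ and $\GG$,
\[
\PP\Big(\sup_{x\in I}|\alpha_n(t,x)-\GG(t,x)|\ge c\,\frac{\log n}{\sqrt n}\Big)\longrightarrow1 .
\]
\end{theorem}

For the poverty indices, let $\Phi$ be the set of all $\phi=(t,Z,d,w)$ satisfying the next condition.

\begin{itemize}
\item[(HP5)] We have $G(t,\log Z)\ge1/K$, and $d:[0,1]\to[0,1]$ is continuous and nondecreasing. There is a function $H(u_0,u)$ on $\{0\le u\le u_0\le1\}$, bounded by $K$, such that
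\[
\Big|\frac1n\sum_{j\le k}w_n(Q,j)-H\Big(\frac Qn,\frac kn\Big)\Big|\le\frac Kn,\qquad 0\le k\le Q\le n .
\]
On the part $u_0\ge1/(2K)$, the gradient of $H$ is bounded by $K$ and $K$-Lipschitz.
\end{itemize}

Let $\nu_\phi$ be the measure on $(-\infty,\log Z]$ with $\nu_\phi([x,\log Z])=d(1-e^x/Z)$. The exact index and its differential are
\begin{align*}
J(\phi)&=\int H\big(G(t,\log Z),G(t,y)\big)\,\nu_\phi(dy),\\
\dot J_\phi(f)&=\int\big(\partial_1H\cdot f(t,\log Z)+\partial_2H\cdot f(t,y)\big)\,\nu_\phi(dy),
\end{align*}
the derivatives being taken at $(G(t,\log Z),G(t,y))$.

\begin{theorem}\label{t3}
For the coupling of Theorem \ref{t1} and every $z\ge0$, outside an event of probability at most $e^{-z}$,
\begin{equation}\tag{R}
\sup_{\phi\in\Phi}\big|\sqrt n\,(J_n(\phi)-J(\phi))-\dot J_\phi(\GG)\big|\le C\,\frac{\log n+z}{\sqrt n}.
\end{equation}
\end{theorem}

\begin{remark}\label{r1}
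Condition (HP5) holds with $H=u$ for the headcount ratio and for all Foster--Greer--Thorbecke and Chakravarty indices. It holds with $H=2u-u^2$ for the Thon and Shorrocks indices, and with $H=u_0-u_0(1-u/u_0)^{k+1}$ for the Sen and Kakwani indices of order $k\ge1$. Theorem \ref{t2}, applied to headcount ratios, shows that the order of the error in (R) is exact.
\end{remark}

\begin{remark}
Condition (HP2) is a Pareto tail condition. It holds for the log-logistic, Dagum and Singh--Maddala income laws. If $\rho'$ is H\"older continuous, then \eqref{pde} has a solution as in (HP3) for each H\"older function $h$ \cite[Theorem V.8.1]{lsu}. Without feedback we may take $h_n=h=0$, and (HP3)--(HP4) are then automatic. If $h_n$ is one of the indices of Remark \ref{r1} with a fixed line, then \eqref{taylor} below gives (HP4) as soon as $h(t)=J(\phi)$ at each date. Schauder's fixed point theorem provides such an $h$, since Nash's estimate bounds a H\"older norm of $G$ independently of $h$.

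Our smoothness and tail conditions are stronger than those of \cite{ks}. In particular lognormal tails are not covered. The constants depend on $T$.
\end{remark}

\begin{remark}
Theorem \ref{t1} contains a Donsker theorem in $\ell^\infty([0,T]\times\R)$. Taking $z=y^2\le n$ and using the Gaussian tail of $\|\GG\|$, it also gives a Dvoretzky--Kiefer--Wolfowitz inequality $\PP(\|\alpha_n\|>y)\le Ce^{-cy^2}$, uniform in time and free of logarithms.
\end{remark}

\begin{remark}
The interaction changes the limit. Let $\sigma=\sqrt2$, let $b=1-2u$ for $u\in[0,1]$, and let $G_0$ be logistic. Then $G(t,\cdot)=G_0$ at all dates. By \eqref{spde}, the variance of $\int\GG(t,x)\,dx$ is $\operatorname{Var}X_1(0)+2t$, whereas independent households with the same cross-sections would give $\operatorname{Var}X_1(0)$.
\end{remark}

\begin{remark}
When $\sigma$ depends on the rank, Girsanov's theorem cannot reduce \eqref{sde} to independent households. We instead linearize an exact equation for $G_n$ and couple its martingale part with a white noise. Coupling martingales by matching their brackets is a known device, used for instance in \cite{emz}. The dyadic scheme goes back to \cite{kmt}, and its use with Haar functions to \cite{rio}. The two ingredients that give the exact rate here are a bound on local counts summed over all scales (Lemma \ref{l1}) and a product of dyadic rotations (Lemma \ref{l2}).
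\end{remark}

\section{PROOFS}

We start with conventions and with the classical facts to be used. The constants $C,c>0$ may change from line to line and do not depend on $n$, $z$ or $L$. Fix an integer $L\ge\log n$ and put
\[
\delta=\sqrt{L/n},\qquad\text{so that } n^{-1}\le\delta^2 .
\]
An estimate holds \emph{with high probability} (w.h.p.) if, for every $A\ge1$, its constants and a number $\delta_0\in(0,1)$ can be chosen so that it fails with probability at most $e^{-AL}$ whenever $\delta\le\delta_0$. Polynomially many such estimates, with common constants, hold together w.h.p.

A continuous martingale started at $0$ satisfies $\PP(|M_T|\ge y,\ \langle M\rangle_T\le V)\le2e^{-y^2/2V}$. If $\langle M\rangle_T$ is bounded by a fixed power of $n$, a union bound over $V=2^kn^{-2}$ gives
\begin{equation}\label{mart}
|M_T|\le C\sqrt{L\langle M\rangle_T}+C\delta^2\quad\text{w.h.p.}
\end{equation}
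The Gaussian inequalities of Dudley, Borell and Sudakov may be found in \cite{lt}. We write $\mu_{n,t}$ and $\mu_t$ for the measures with distribution functions $G_n(t,\cdot)$ and $G(t,\cdot)$, and $b_i,\sigma_i$ for the coefficients in \eqref{sde}.

\step{Kernels.} Extend $\bar a$, $\bar b$ and the $\bar c_k$ to $[0,T+1]$ by their values at $T$. These functions and their first two space derivatives are bounded and H\"older continuous. Let $q$ be the fundamental solution of $\partial_s+\bar a\partial_y^2+\bar b\partial_y$, so that $\int q(s,y;t,x)\,dx=1$. Put $E_r(y)=e^{-cy^2/r^2}$, where $c$ may decrease from line to line. Since $r\le\sqrt{T+1}$ throughout, $E_r(y)$ absorbs any factor $e^{C|y|}$.

The kernels $\Gamma$ and $q$ are positive, satisfy the Chapman--Kolmogorov identity, and solve the adjoint equations in $(t,x)$. With $r=\sqrt{t-s}$ and $k\le2$, both satisfy
\begin{equation}\label{ker}
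|\partial_y^k\Gamma|+|\partial_x^k\Gamma|\le Cr^{-1-k}E_r(y-x),\qquad|\partial_t\Gamma|\le Cr^{-3}E_r(y-x);
\end{equation}
see \cite[Chapter 9]{friedman} and \cite[Section IV.13]{lsu}. Also $q\ge cr^{-1}e^{-C(y-x)^2/r^2}$ by \cite{aronson}. The maximum principle for the adjoint equation gives
\begin{equation}\label{mass}
e^{-C(t-s)}\le\int\Gamma(s,y;t,x)\,dy\le e^{C(t-s)} .
\end{equation}
By \eqref{pde}, $p$ is a bounded weak solution of $\partial_tp=\partial_x^2(\bar ap)-\partial_x(\bar bp)$. Thus $p(t,x)=\int\rho(y)q(0,y;t,x)\,dy$, and (HP2) yields
\begin{equation}\label{dens}
c\rho\le p\le C\rho,\qquad|\partial_xp|\le C\rho\,t^{-1/2},\qquad|\psi|\le C\min(1,\rho\,t^{-1/2}).
\end{equation}
By (HP2) again, $\log(G_0/(1-G_0))$ has derivative at least $1/K$, and hence $\rho(x)\le Ce^{-c|x|}$.

\step{The grid.} Let $\Theta$ be the set of points $(t,x)$ with $t\in n^{-4}\mathbb Z\cap[0,T]$, $x\in n^{-1}\mathbb Z$ and $|x|\le n^2$. Outside an event of probability $Cn^5e^{-cn^2}$, hence w.h.p., every $X_i$ stays in $(-n^2/2,n^2/2)$ and moves by at most $1/n$ in the time $n^{-4}$ following a grid date. We work on this event. Then $|v(t,x)|\le1/n$ for $|x|\ge n^2/2$. Moreover $G_n(t,\cdot)$ is monotone and $G$ is Lipschitz. So, if $t'$ is the last grid date with $t'\le t$,
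\begin{equation}\label{sand}
v(t',x-y)-Cy\le v(t,x)\le v(t',x+y)+Cy\qquad\text{for all }y\ge1/n .
\end{equation}

We prove Theorem \ref{t1} in eight steps.

\step{Step 1. The Gaussian field.} We show that \eqref{spde} has a unique bounded continuous solution and that, for $\ell=|x-x'|+|t-t'|^{1/2}\le1$,
\begin{equation}\label{greg}
\E\,\GG(t,x)^2\le C\rho(x),\qquad\E\big(\GG(t,x)-\GG(t',x')\big)^2\le C\rho(x)\,\ell .
\end{equation}
Let $t'\le t$ and $r=\sqrt{t-s}$. For $r\ge2\ell$, the kernels $\Gamma$ at $(t,x)$ and $(t',x')$ differ by at most $C\ell r^{-2}E_r(y-x)$. For $r<2\ell$ we bound them separately. The increment of the stochastic integral in \eqref{spde} therefore has variance at most
\[
C\rho(x)\int_0^\infty(1\wedge\ell/r)^2\,dr\le C\rho(x)\,\ell .
\]

In the initial term, write $\beta(G_0(y))$ as $\beta(G_0(x))$ plus a difference. These two parts have variances at most $K\rho(x)$ and $\rho(x)|y-x|e^{K|y-x|}$. The first is multiplied by the increment of $\int\Gamma(0,y;t,x)\,dy$, which is at most $C\min(t,\ell t^{-1/2})\le C\ell^{1/2}$. The second contributes at most $C(\rho(x)\ell)^{1/2}$ in $L^2$, because $\ell t^{-1/2}t^{1/4}\le\ell^{1/2}$ for $t\ge\ell^2$. Hence the first two terms of \eqref{spde} satisfy \eqref{greg}, the bound on their variance being immediate.

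By the inequalities of Dudley and Borell, a Gaussian field satisfying \eqref{greg} has a continuous version whose supremum on $[0,T]\times[k,k+1]$ is subgaussian with scale $C\rho(k)^{1/2}$. These scales are summable.

Finally, by \eqref{dens}, the function $s\mapsto\int\Gamma(s,y;t,x)\psi(s,y)\,dy$ is bounded by $C\min(1,\rho(x)s^{-1/2})$. Its increment between $(t,x)$ and $(t',x')$ has $L^1(ds)$ norm at most $C\rho(x)\ell\int_0^t(s(t-s))^{-1/2}ds\le C\rho(x)\ell$. So \eqref{spde} is a Volterra equation with bounded kernel, which is solved by iteration, and $\E\|\GG\|^2<\infty$. Its last term has $L^2$ norm at most $C\rho(x)$ and increments of $L^2$ norm at most $C\rho(x)\ell$. This proves \eqref{greg}.

\step{Step 2. The linearized equation.} Put
\[
F_k(t,x,u,h)=\int_0^uc_k(t,x,u',h)\,du',\qquad F_{k,n}\Big(t,x,\frac jn,h\Big)=\frac1n\sum_{i\le j}c_k\Big(t,x,\frac in,h\Big).
\]
Equation \eqref{pde} reads $\partial_tG=\sum_k(-\partial_x)^k\bar F_k$, and we have $\psi=\sum_k(-\partial_x)^k\overline{\partial_hF_k}$.

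By the occupation formula, two households are tied only on a Lebesgue null set of dates. At any other date, $y\mapsto F_{2,n}(t,y,G_n(t,y),h_n(t))$ jumps by $\sigma_i^2/2n$ at $X_i$, and the corresponding sum built on $b$ jumps by $b_i/n$. For a rapidly decreasing $C^2$ function $g$, integration by parts thus gives
\[
-\frac1n\sum_i\Big(\frac{\sigma_i^2}2g'(X_i)+b_ig(X_i)\Big)=\sum_{k=0}^2\int g^{(k)}(y)\,F_{k,n}\big(t,y,G_n(t,y),h_n(t)\big)\,dy .
\]
The left side is the It\^o drift of $\int g(y)G_n(t,y)\,dy=n^{-1}\sum_i\int_{X_i}^\infty g$.

Given $(t,x)$ and $0<\eps\le1$, take the time-dependent test function
\begin{equation}\label{test}
g_s(y)=\Gamma(s,y;t+\eps^2,x),\qquad r=r(s)=(t-s+\eps^2)^{1/2},\qquad0\le s\le t .
\end{equation}
Write $(g,f)_s=\int g_s(y)f(s,y)\,dy$. Apply It\^o's formula, subtract the equation of $G$, and use the backward equation of $g$. We obtain
\begin{equation}\label{duh}
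(g,v)_t=(g,v)_0+M(g)+\int_0^t\pi_s(v)\,(g,\psi)_s\,ds+N(g),
\end{equation}
where
\begin{gather*}
M(g)=-\frac1n\sum_i\int_0^tg_s(X_i)\,\sigma_i\,dB_i,\qquad N(g)=\sum_{k=0}^2\int_0^t(\partial_y^kg,R_k)_s\,ds,\\
R_k(s,y)=F_{k,n}(s,y,G_n,h_n)-\bar F_k-\bar c_kv-\overline{\partial_hF_k}\;\pi_s(v).
\end{gather*}
By Taylor's formula and (HP4),
\begin{equation}\label{rem}
\|R_k(s,\cdot)\|\le C\big(\|v(s,\cdot)\|^2+n^{-1}\big).
\end{equation}

\step{Step 3. A uniform bound.} We claim that w.h.p.
\begin{equation}\label{sup}
\|v\|\le C\delta,\qquad\text{and hence}\qquad|b_i-\bar b(s,X_i)|+|\sigma_i-\bar\sigma(s,X_i)|\le C\delta
\end{equation}
for all $i$ and $s$. The function $V(t)=\sup_{s\le t}\|v(s,\cdot)\|$ is continuous, since $\|v(s,\cdot)\|$ is a continuous function of $s$ and of the order statistics. By the Dvoretzky--Kiefer--Wolfowitz inequality, $V(0)\le C\delta$ w.h.p. Take $\eps=\delta^2$, and assume \eqref{mart} for $M(g)$ at all grid points.

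Suppose that $V(t)\le\delta^{3/4}$. Let $t'$ be as in \eqref{sand} and let $g$ correspond to $(t',x)\in\Theta$. For $s\le t'$ we have $\mu_{n,s}(E_r(\cdot-x))\le C(r+\delta^{3/4})$. Since $\int r^{-2}ds\le C\log(1/\delta)$, we get from \eqref{ker} and \eqref{rem}
\[
n\langle M(g)\rangle\le C\int r^{-2}(r+\delta^{3/4})\,ds\le C,\qquad|N(g)|\le C\delta^{3/2}\log(1/\delta)\le C\delta .
\]
So \eqref{duh} gives $|(g,v)_{t'}|\le C\delta+C\int_0^tV$.

The positive function $g_{t'}$ has integral at least $c$, of which all but $C\delta$ lies within distance $\delta$ of $x$. Given $|x_0|\le n^2/2$, choose a grid value $x\in[x_0+2\delta,x_0+3\delta]$ and average the upper bound in \eqref{sand} against $g_{t'}$. Argue symmetrically for the lower bound. This yields $\|v(t,\cdot)\|\le C\delta+C\int_0^tV$. By Gronwall's lemma, $V(t)\le C\delta$, which is less than $\delta^{3/4}$ for small $\delta_0$. By continuity $V$ never reaches $\delta^{3/4}$, and \eqref{sup} follows.

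\step{Step 4. Local counts.} From now on the smoothing length depends on the position. Put
\[
\rho_\delta=\rho+\delta^2,\qquad\eps(x)=\delta^2/\rho_\delta(x).
\]
Then $c\delta^2\le\eps(x)\le1$, and $\log\eps$ is $K$-Lipschitz. We claim that w.h.p., for all $t,x,y$,
\begin{gather}
\mu_{n,t}\big((x,x+\eps(x)]\big)\le C\delta^2,\label{count}\\
|v(t,x)-v(t,y)|\le C\delta|x-y|^{1/2}+C\delta^2.\label{mod}
\end{gather}

Let $\Lambda\ge1$ be the smallest random constant for which \eqref{count} holds for all $t,x$. It is finite. For $r\ge c\,\eps(x)$, the interval $[x-jr,x+jr]$ is covered by $Ce^{Cj}r/\eps(x)$ intervals of the type in \eqref{count}. Summing over $j$ gives
\begin{equation}\label{env}
(\mu_{n,s}+\mu_s)\big(E_r(\cdot-x)\big)\le C\Lambda\,\rho_\delta(x)\,r .
\end{equation}

Fix $t$ and an interval $I=(x,x+\ell]$ with $\eps=\eps(x)\le\ell\le1$. Put $m=\rho_\delta(x)\ell\ge\delta^2$ and
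\[
f_s(y)=\int_Iq(s,y;t+\eps^2,x')\,dx',\qquad E^I_r(y)=E_r(y-x)+E_r(y-x-\ell),
\]
with $r$ as in \eqref{test}. Then $0\le f_s\le1$ and $\mu_t(f_t)=\mu_0(f_0)\le Cm$. Moreover
\begin{equation}\label{fder}
|\partial_y^kf_s|\le Cr^{-k}(1\wedge\ell/r)\,E^I_r\quad(k=1,2),\qquad|f_t-1_I|\le CE^I_\eps .
\end{equation}
For $r\ge\ell$, the first bound follows by integrating \eqref{ker} over $I$. For $r<\ell$, and for the second bound, write $I$ as a difference of two half-lines. Since $\int q\,dx'=1$, each half-line may be replaced by its complement, and we integrate \eqref{ker} over the one that does not contain $y$.

By It\^o's formula and \eqref{sup}, the difference between $(\mu_{n,t}-\mu_t)(f_t)$ and
\[
U=(\mu_{n,0}-\mu_0)(f_0)+\frac1n\sum_i\int_0^t\partial_yf_s(X_i)\,\sigma_i\,dB_i
\]
is at most $C\delta\int_0^t\mu_{n,s}(|\partial_yf_s|+|\partial_y^2f_s|)\,ds$. Using \eqref{env}, \eqref{fder} and $|ds|=2r\,dr$, we get
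\begin{equation}\label{loc}
|(\mu_{n,t}-\mu_t)(f_t)-U|\le C\Lambda\,\delta\,m\log(2/\ell).
\end{equation}
In the same way the martingale in $U$ has bracket at most $C\Lambda m/n$. By \eqref{mart} and Bernstein's inequality, $|U|\le C\delta\sqrt{\Lambda m}$ w.h.p.

Apply this at every $(t,x)\in\Theta$ with $\ell=\eps(x)$, so that $m=\delta^2$. By the Gaussian lower bound on $q$, we have $f_t\ge c$ within any fixed multiple of $\eps(x)$ from $x$. Since $\eps(x)\ge c/n$, this controls the counts in \eqref{count} at all dates and positions. Therefore
\[
\Lambda\le C\sqrt\Lambda+C\Lambda\,\delta\log(1/\delta),
\]
so $\Lambda\le C$ for small $\delta_0$. This is \eqref{count}.

Now \eqref{env}, \eqref{fder} and \eqref{loc} give
\begin{equation}\label{loc2}
|(\mu_{n,t}-\mu_t)(I)-U|\le C\delta^2+C\delta\,m\log(2/\ell).
\end{equation}
In particular $|(\mu_{n,t}-\mu_t)(I)|\le C\delta\sqrt\ell$ w.h.p. Intervals shorter than $\eps(x)$ are covered by \eqref{count}, and those longer than $1$ by \eqref{sup}. This proves \eqref{mod} on the grid, and \eqref{sand} extends it to all points.

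\step{Step 5. A sum over scales.} For $j\ge0$, let $\mathcal D_j$ be the set of intervals $(k2^{-j},(k+1)2^{-j}]$, $k\in\mathbb Z$. For $I\in\mathcal D_j$ with left endpoint $x_I$, put
\[
\xi(t,I)=\Big(\sqrt{\mu_{n,t}(I)}-\sqrt{\mu_t(I)}\Big)^2,\qquad\lambda(I)=1\wedge\frac{\eps(x_I)}{|I|}.
\]
Step 4 bounds each $\xi(t,I)$ by $C\delta^2$. The next lemma gives the same bound for a sum over all the scales.

\begin{lemma}\label{l1}
For $j\ge0$, let $\omega_j$ be a nonrandom measure on $[0,T]\times\mathcal D_j$ of mass at most $1$, and suppose that $\sum_j\int\lambda\,d\omega_j\le1$. Then $\sum_j\int\xi\,d\omega_j\le C\delta^2$ w.h.p., with constants independent of $(\omega_j)$.
\end{lemma}

\begin{proof}
If $\lambda(I)\ge1/2$, then $\xi(t,I)\le C\delta^2\lambda(I)$ by \eqref{count}. So we may suppose that the $\omega_j$ charge only intervals with $\lambda(I)<1/2$. For these, $j\le C\log n$ and $\rho(x_I)\ge\delta^2$.

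First fix pairs $(t_j,I_j)$ of this kind, at most one for each $j$. Let $x_j,\ell_j,m_j,r_j,f^j,U_j$ be the corresponding objects of Step 4, and put $\lambda_j=\lambda(I_j)=\delta^2/m_j$. We have $\mu_{t_j}(I_j)\ge cm_j$ and $\sum_jm_j\log^2(2/\ell_j)\le C$. So \eqref{loc2} gives
\[
\sum_j\xi(t_j,I_j)\le C\sum_j\frac{U_j^2}{m_j}+C\delta^2\Big(1+\sum_j\lambda_j\Big).
\]

We show that different scales are almost orthogonal. Let $k\ge j$. Since $\log\rho_\delta$ is Lipschitz,
\[
E^{I_j}_{r_j}E^{I_k}_{r_k}\le C\big(\rho_\delta(x_j)/\rho_\delta(x_k)\big)^{1/2}E^{I_k}_{r_k}.
\]
Use \eqref{env} and \eqref{fder}, and then H\"older's inequality with exponents $3/2$ and $3$:
\begin{align*}
\int_0^{t_j\wedge t_k}\mu_{n,s}\big(|\partial_yf^j_s\,\partial_yf^k_s|\big)\,ds
&\le C\sqrt{\rho_\delta(x_j)\rho_\delta(x_k)}\int\frac1{r_j}\Big(1\wedge\frac{\ell_j}{r_j}\Big)\Big(1\wedge\frac{\ell_k}{r_k}\Big)ds\\
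&\le C\sqrt{\rho_\delta(x_j)\rho_\delta(x_k)}\;\ell_j^{1/3}\ell_k^{2/3}\\
&=C\sqrt{m_jm_k}\;2^{-(k-j)/6}.
\end{align*}
At time $0$ we have $\rho f_0^j\le C\sqrt{\rho_\delta(x_j)\rho_\delta}$ and $\int\sqrt{\rho_\delta}\,f_0^k\,dy\le C\sqrt{\rho_\delta(x_k)}\,\ell_k$. Hence
\[
\mu_0(f_0^jf_0^k)\le C\sqrt{m_jm_k}\;2^{-(k-j)/2}.
\]

Let $(e_j)$ be a unit vector. By the last two displays, the martingale part of $\sum_je_jU_j/\sqrt{m_j}$ has bracket at most $C/n$. Its initial part is the centered empirical mean of a function with second moment at most $C$ and supremum at most $\delta^{-1}(\sum_j\lambda_j)^{1/2}$. By \eqref{mart} and Bernstein's inequality,
\[
\Big|\sum_je_jU_j/\sqrt{m_j}\Big|\le C\delta\Big(1+\sum_j\lambda_j\Big)^{1/2}\quad\text{w.h.p.}
\]
The unit sphere has dimension at most $C\log n$, so it has a $\frac12$-net of polynomial size. Consequently, for each $A$ there is $C_1$ such that
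\[
\Xi=\sum_j\xi(t_j,I_j)-C_1\delta^2\Big(1+\sum_j\lambda_j\Big)
\]
satisfies $\PP(\Xi>0)\le e^{-AL}$. Since $\xi\le1$, it follows that $\E\,\Xi_+\le Ce^{-AL}\log n$.

Now draw the pairs $(t_j,I_j)$ according to the $\omega_j$, independently of everything else, omitting the index $j$ with the remaining probability. The average of $\Xi$ over this draw is at least $\sum_j\int\xi\,d\omega_j-2C_1\delta^2$. By the inequalities of Jensen and Markov, it exceeds $\delta^2$ with probability at most $Ce^{-AL}n\log n$. As $A$ is arbitrary, the lemma follows.
\end{proof}

\step{Step 6. Dyadic rotations.} For $u$ in the Sobolev space $H^1(\R)$, put $O_I(u)=\int_Iu^2\,dy$ if $I\in\mathcal D_0$. If $I\in\mathcal D_j$ with $j\ge1$, and $P\in\mathcal D_{j-1}$ contains $I$, put
\[
O_I(u)=\frac1{|I|}\inf_{\gamma\in\R}\int_P(u-\gamma)^2\,dy .
\]
The following lemma is deterministic.

\begin{lemma}\label{l2}
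For each $s$ and each position of the households, there is a linear map $S:H^1(\R)\to L^2(\mu_s)$ such that $\mu_s(Su_1\,Su_2)=\mu_{n,s}(u_1u_2)$ for all $u_1,u_2$, and
\[
\|Su-u\|_{L^2(\mu_s)}\le\Delta_s(u):=C\sum_{j\ge0}\Big(\sum_{I\in\mathcal D_j}\xi(s,I)\,O_I(u)\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $\|\cdot\|_2$ for the norm of $L^2(\mu_s)$. Let $\zeta_j$ be the function equal to $(\mu_{n,s}(I)/\mu_s(I))^{1/2}$ on each $I\in\mathcal D_j$. Thus $(\zeta_j-1)^2=\xi(s,I)/\mu_s(I)$ on $I$.

For $j\ge1$ and $P\in\mathcal D_{j-1}$, the vectors $\zeta_j1_P$ and $\zeta_{j-1}1_P$ have the same norm. They lie in the plane spanned by the indicators of the two halves of $P$. Let $\mathcal R_j$ be the orthogonal operator that rotates the first vector onto the second in each of these planes. It is the identity in the planes where both vectors vanish, and on the orthogonal complement of all the planes. Put $S_0u=\zeta_0u$ and $S_ju=\mathcal R_1\cdots\mathcal R_j(\zeta_ju)$.

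Then $\|S_ju-S_{j-1}u\|_2$ is the norm of
\[
\mathcal R_j(\zeta_ju)-\zeta_{j-1}u=\mathcal R_j\big((\zeta_j-\zeta_{j-1})u\big)+(\mathcal R_j-\mathrm{Id})(\zeta_{j-1}u).
\]
On each $P$, this expression is unchanged when a constant $\gamma$ is subtracted from $u$. It vanishes on $P$ if $\mu_{n,s}(P)=0$. Otherwise $\zeta_{j-1}$ is a positive constant on $P$, and the norm of $\mathcal R_j-\mathrm{Id}$ on functions supported by $P$ is
\[
\frac{\|(\zeta_j-\zeta_{j-1})1_P\|_2}{\|\zeta_{j-1}1_P\|_2}\le\max_P\frac{|\zeta_j-\zeta_{j-1}|}{\zeta_{j-1}} .
\]
So the norm of the expression on $P$ is at most $2\max_P|\zeta_j-\zeta_{j-1}|\cdot\|(u-\gamma)1_P\|_2$. The value of $\zeta_{j-1}$ on $P$ lies between the two values of $\zeta_j$. Hence
\[
\max_P|\zeta_j-\zeta_{j-1}|^2\le2\sum_{I\in\mathcal D_j,\ I\subset P}\frac{\xi(s,I)}{\mu_s(I)} .
\]
By \eqref{dens} and (HP2), the density of $\mu_s$ varies by a bounded factor on $P$. We conclude that
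\[
\|S_ju-S_{j-1}u\|_2^2\le C\sum_{I\in\mathcal D_j}\xi(s,I)\,O_I(u).
\]
The same bound with $j=0$ holds for $\|S_0u-u\|_2^2$.

By Poincar\'e's inequality, $\sum_{I\in\mathcal D_j}O_I(u)\le C2^{-j}\int(u')^2dy$ for $j\ge1$. So $S_ju$ converges to a limit $Su$, which satisfies the stated bound. Finally $\mu_s(S_ju_1\,S_ju_2)=\mu_s(\zeta_j^2u_1u_2)$, and $\zeta_j^2\mu_s$ converges weakly to $\mu_{n,s}$.
\end{proof}

\step{Step 7. The coupling.} By \cite{kmt}, in the form of \cite{bm}, there is a Brownian bridge $\beta$ such that, for all $z\ge0$,
\begin{equation}\label{kmt}
\PP\big(\sqrt n\,\|\alpha_n(0,\cdot)-\beta\circ G_0\|>12\log n+z\big)\le2e^{-z/6}.
\end{equation}
We construct it from the $X_i(0)$ and an independent uniform variable, which we add to the initial $\sigma$-field.

Let $\mathcal G$ be the finite family of test functions \eqref{test} with $(t,x)\in\Theta$ and $\eps=\eps(x)$, taken for all integers $L\in[\log n,n]$. We set $g_s=0$ for $s>t$. Put $n'=n+|\mathcal G|$, and complete $B_1,\dots,B_n$ to a Brownian motion $\mathbf B$ in $\R^{n'}$. For $g\in\mathcal G$, let $u_s^g=g_s\,\bar\sigma(s,\cdot)$ and
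\[
\mathbf a_s(g)=-n^{-1/2}\big(u^g_s(X_1(s)),\dots,u^g_s(X_n(s)),0,\dots,0\big)\in\R^{n'}.
\]
By Lemma \ref{l2}, the vectors $\mathbf a_s(g)$ and $Su^g_s$ have the same Gram matrix. So $Su^g_s\mapsto\mathbf a_s(g)$ extends to a linear isometry from the span of all the $Su_s^g$ and $u_s^g$ into $\R^{n'}$. The images $\mathbf c_s(g)$ of the $u^g_s$ satisfy
\begin{equation}\label{sel}
\mathbf c_s(g)\cdot\mathbf c_s(\tilde g)=\mu_s(u^g_su^{\tilde g}_s),\qquad|\mathbf a_s(g)-\mathbf c_s(g)|\le\Delta_s(u_s^g).
\end{equation}
The solutions of \eqref{sel} form a nonempty compact set, defined by closed conditions on progressively measurable data. Taking the lexicographically smallest solution makes $\mathbf c$ progressively measurable.

Put $\MM(g)=\int_0^T\mathbf c_s(g)\cdot d\mathbf B_s$. The brackets of these martingales are nonrandom. So $(\MM(g))_{g\in\mathcal G}$ is Gaussian and independent of the initial $\sigma$-field. It has the law of $(\iint g\,\bar\sigma\sqrt p\,dW)_{g\in\mathcal G}$. Draw $W$ from its conditional law given these integrals, using another independent uniform variable. Then $W$ is a white noise independent of $\beta$, and $\MM(g)=\iint g\,\bar\sigma\sqrt p\,dW$ for all $g\in\mathcal G$. Define $\GG$ by \eqref{spde}. This construction does not depend on $L$.

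We return to a fixed $L$. Let $g$ correspond to $(t,x)\in\Theta$, with $\eps=\eps(x)$. Put $\ell=2^{-j}$ and $\theta_j=\min(\ell/r,\,r/\ell)$. By \eqref{ker},
\[
|u_s^g|\le Cr^{-1}E_r(\cdot-x),\qquad|\partial_yu_s^g|\le Cr^{-2}E_r(\cdot-x).
\]
Bound $O_I$ by taking $\gamma=0$ when $\ell\ge r$ or $j=0$, and by Poincar\'e's inequality otherwise. This gives
\begin{equation}\label{wts}
\sum_{I\in\mathcal D_j}\Big(1+\frac{\eps(x_I)}{\eps}\Big)O_I(u_s^g)\le Cr^{-2}\theta_j ,
\end{equation}
the weight in parentheses being absorbed by $E_r$. Since $\sum_j\theta_j^{1/2}\le C$, the Cauchy--Schwarz inequality yields
\[
\int_0^t\Delta_s(u_s^g)^2\,ds\le C\sum_j\int\xi\,d\omega_j,\qquad\omega_j(ds,I)=\theta_j^{-1/2}O_I(u_s^g)\,ds .
\]
By \eqref{wts}, the mass of $\omega_j$ is at most $C\int_\eps^\infty\theta_j^{1/2}\,dr/r\le C\min(1,\sqrt{\ell/\eps})$. Also by \eqref{wts}, $\int\lambda\,d\omega_j\le C\min(\sqrt{\ell/\eps},\,\eps/\ell)$, and the sum of these bounds over $j$ is at most $C$. Lemma \ref{l1}, applied to a constant multiple of $(\omega_j)$, gives $\int_0^t\Delta_s(u_s^g)^2ds\le C\delta^2$ w.h.p.

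By \eqref{sel}, \eqref{sup} and \eqref{env}, the bracket of $\sqrt nM(g)-\MM(g)$ is then at most
\[
2\int_0^t\Delta_s(u_s^g)^2\,ds+C\delta^2\int_0^t\mu_{n,s}(g_s^2)\,ds\le C\delta^2 .
\]
Put $\eta=L/\sqrt n=\delta\sqrt L=\delta^2\sqrt n$. By \eqref{mart}, w.h.p. and at all grid points,
\begin{equation}\label{noise}
|\sqrt nM(g)-\MM(g)|\le C\eta .
\end{equation}

\step{Step 8. End of the proof of Theorem \ref{t1}.} We first show that $|N(g)|\le C\delta^2$ w.h.p. For the terms $k=0,1$ this follows from \eqref{ker}, \eqref{rem} and \eqref{sup}. For $k=2$ these bounds lose a logarithm, and we use instead
\begin{equation}\label{hol}
|R_2(s,y)-R_2(s,x)|\le C\delta^2\big(|y-x|^{1/2}+\delta\big).
\end{equation}
By \eqref{rem}, it suffices to check \eqref{hol} for $|y-x|\le1$. Split $R_2$ into three parts.
\begin{itemize}
\item The first is $(F_{2,n}-F_2)(s,y,G_n,h_n)$. The function $F_{2,n}-F_2$ is $C/n$-Lipschitz in $y$ and in $u\in\{0,\frac1n,\dots,1\}$.
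\item The second is the first-order Taylor remainder of $F_2$ in $(u,h)$. It is a quadratic form in $(v,h_n-h)=O(\delta)$, whose coefficients are Lipschitz functions of $(y,G,v)$.
\item The third is the Lipschitz function $\overline{\partial_hF_2}$ multiplied by $h_n-h-\pi_s(v)=O(\delta^2)$.
\end{itemize}
The increment of each part is at most $C\delta^2|y-x|+C\delta|v(s,y)-v(s,x)|$, so \eqref{mod} gives \eqref{hol}. Since $\int\partial_y^2g_s\,dy=0$, we may subtract $R_2(s,x)$ from $R_2(s,y)$, and we obtain
\[
\int_0^t|(\partial_y^2g,R_2)_s|\,ds\le C\delta^2\int r^{-2}(r^{1/2}+\delta)\,ds\le C\delta^2 .
\]

By \eqref{spde}, the Chapman--Kolmogorov identity and the stochastic Fubini theorem,
\[
(g,\GG)_t=(g,\GG)_0+\MM(g)+\int_0^t\pi_s(\GG)\,(g,\psi)_s\,ds .
\]
Put $D=\alpha_n-\GG$. Compare this identity with \eqref{duh}, using \eqref{kmt}, \eqref{noise} and the bound on $N(g)$. We get, w.h.p. and at all grid points,
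\[
|(g,D)_t|\le C\eta+C\int_0^t\|D(s,\cdot)\|\,ds .
\]

It remains to remove the smoothing. By \eqref{count},
\[
|\alpha_n(t,y)-\alpha_n(t,x)|\le C\eta\,(1+|y-x|/\eps)\,e^{K|y-x|},
\]
so $|\int g_t(y)(\alpha_n(t,y)-\alpha_n(t,x))\,dy|\le C\eta$. By \eqref{greg}, the same integral for $\GG$ is a Gaussian variable with variance at most $C\rho(x)\eps\le C\delta^2$. It is thus at most $C\eta$ in absolute value w.h.p. Since $\int g_t\,dy\ge c$ by \eqref{mass}, we obtain on $\Theta$
\begin{equation}\label{gron}
|D(t,x)|\le C\eta+C\int_0^t\|D(s,\cdot)\|\,ds .
\end{equation}
By \eqref{greg} and the inequalities of Dudley and Borell, w.h.p. the field $\GG$ oscillates by at most $C\sqrt{L/n}\le C\eta$ on each cell of the grid, and $|\GG|\le\eta$ for $|x|\ge n^2/2$. Together with \eqref{sand}, this extends \eqref{gron} to all $(t,x)$. Gronwall's lemma gives $\|D\|\le C\eta$ w.h.p.

Take $A=1$. We have shown that $\PP(\|D\|>CL/\sqrt n)\le e^{-L}$ when $\delta\le\delta_0$. When $\delta>\delta_0$, we have $\|\alpha_n\|\le\sqrt n\le CL/\sqrt n$, and Borell's inequality gives $\|\GG\|\le C\sqrt L\le CL/\sqrt n$ with probability at least $1-e^{-L}$. The choice $L=\lceil\log n+z\rceil$ completes the proof. \qed

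\step{Proof of Theorem \ref{t2}.} The obstruction is the monotonicity of $G_n$. For independent samples this argument is known; see \cite{pos}. We take $I=[0,1]$ to simplify the notation. Let $\ell=\kappa\log n/n$, where $\kappa>0$ will be chosen small, and put
\[
D_j=\GG(t,(2j+1)\ell)-\GG(t,2j\ell),\qquad0\le j\le(2\ell)^{-1}-1 .
\]
By \eqref{greg}, $\E D_j^2\le C\ell$. We claim that $\E(D_j-D_k)^2\ge c\ell$ for $j\ne k$ and large $n$. For $t=0$ this follows from the covariance of the bridge.

Let $t>0$. By Step 1, the last term of \eqref{spde} contributes $O(\ell)$ to $D_j-D_k$ in $L^2$. The first two terms are independent, so it suffices to consider the second. Its kernel is a signed sum of $\Gamma(s,\cdot\,;t,x_i)$ over four points $x_1,\dots,x_4$ at mutual distances at least $\ell$. Take a large constant $k_0$, and let $r=\sqrt{t-s}\le\ell/(2k_0)$. By \eqref{ker} and \eqref{mass}, the integral over $[x_1-k_0r,x_1+k_0r]$ is at least $1/2$ for the first kernel and at most $1/12$ for each of the others. By the Cauchy--Schwarz inequality, the signed sum has squared $L^2$ norm at least $c/r$ on this interval, where $\bar\sigma^2p\ge c$. Integrating in $s$ proves the claim.

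The inequalities of Sudakov and Borell now give $\min_jD_j\le-c\sqrt{\ell\log n}$ with probability tending to one. On the other hand, every increment of $\alpha_n(t,\cdot)$ over an interval of length $\ell$ is at least $-C\ell\sqrt n$. On that event,
\[
2\sup_{x\in I}|\alpha_n(t,x)-\GG(t,x)|\ge(c\sqrt\kappa-C\kappa)\,\frac{\log n}{\sqrt n},
\]
with $c$ and $C$ independent of $\kappa$. It remains to take $\kappa$ small. \qed

\step{Proof of Theorem \ref{t3}.} The measure $\nu_\phi$ has mass at most one. By Fubini's theorem and (HP5),
\begin{align*}
J_n(\phi)&=\int\frac1n\sum_{j\le nG_n(t,y)}w_n(Q_n,j)\,\nu_\phi(dy)\\
&=\int H\big(G_n(t,\log Z),G_n(t,y)\big)\,\nu_\phi(dy)+O(n^{-1}).
\end{align*}
If $\|v(t,\cdot)\|\le1/(2K)$, Taylor's formula gives, uniformly in $\phi\in\Phi$,
\begin{equation}\label{taylor}
|J_n(\phi)-J(\phi)-\dot J_\phi(v)|\le C\big(\|v(t,\cdot)\|^2+n^{-1}\big).
\end{equation}
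Otherwise \eqref{taylor} holds because its left side is bounded. Since $|\dot J_\phi(f)|\le C\|f\|$, the left side of (R) is at most
\[
C\big(\|\alpha_n-\GG\|+\sqrt n\,\|v\|^2+n^{-1/2}\big).
\]
Take $L=\lceil\log n+z+1\rceil$. We have $\|v\|^2\le CL/n$ with probability at least $1-e^{-L}$, by \eqref{sup} if $\delta\le\delta_0$ and trivially otherwise. Theorem \ref{t1}, applied with $z+1$, completes the proof. \qed

\end{document}
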